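# A smoothness threshold for the number of support vectors of radial kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

A radial kernel is a mixture of Gaussian kernels with respect to a measure $\mu$. We relate the sparseness of the hard margin support vector machine on separated classes to the integral $\int_1^\infty(-\log\mu[t,\infty))^{3/2}\,t^{-2}dt$. If it converges then, under a mild regularity condition, at least $cn/\log n$ of the $n$ samples are support vectors, in every dimension and for all small kernel widths. If it diverges and the kernel is totally positive, then on the line the number of support vectors stays bounded as $n\to\infty$. For totally positive kernels on the line the criterion is therefore necessary and sufficient. The threshold lies inside the class of infinitely differentiable kernels whose reproducing kernel Hilbert spaces contain bump functions.

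## 1 Introduction

By Schoenberg's theorem [14], the continuous radial functions that are kernels in every dimension are, up to a constant factor, the mixtures

$$k(x-x')=\int e^{-t^2|x-x'|^2}d\mu(t)\tag{1}$$

with $\mu$ a probability measure on $[0,\infty)$. Scovel, Hush, Steinwart and Theiler [16] asked whether these *radial kernels* allow efficient learning, as Gaussian kernels do. They described the reproducing kernel Hilbert space (RKHS) $H$ and bounded the approximation error in terms of $\mu$. The cost of storing and evaluating a support vector machine (SVM), however, is determined by its number of support vectors. In this paper we ask how that number depends on $\mu$.

Steinwart [17] bounded the fraction of support vectors from below in terms of the label noise. He showed in [18] that for the Gaussian kernel it tends to twice the Bayes risk; see [2] for other losses. Without noise these lower bounds are void. The proliferation results of [7, 12] concern features whose effective dimension grows with the sample size, and [13] gives scaling arguments for rough kernels near an interface between the classes.

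The arguments for sparseness that we know of use analyticity: a nonconstant analytic function cannot stay on the margin over an open set. This is the mechanism in [18], and in the finite support theorem of [4] for the corresponding one-class problem. It is closely related to the absence of constants from $H$, studied in [16, Thm. 4.5] and [11]. One would therefore expect sparseness to end once $H$ contains bump functions. We show that it does not, and that the relevant quantity is

$$I(\mu):=\int_1^\infty\Big(\log\frac1{\mu[t,\infty)}\Big)^{3/2}\frac{dt}{t^2}.\tag{2}$$

Let us fix terminology. A distribution $P$ on $\mathbb R^d\times\{-1,1\}$ is *separated* if the supports $X_\pm$ of its two classes are compact and disjoint. Given i.i.d. samples $(x_i,y_i)$, the hard margin SVM $f_n$ is the function of least RKHS norm with $y_if_n(x_i)\ge1$ for $i\le n$. We use the kernel $k(\gamma\,\cdot)$ with inverse width $\gamma>0$, which amounts to using $k$ on data dilated by $\gamma$. Then $f_n=k*\sigma_n$ for a unique signed measure $\sigma_n$ on the sample. Its atoms are the *support vectors*, and $S_n$ is their number. They satisfy $y_if_n(x_i)=1$, and the total variation of $\sigma_n$ is $\|\sigma_n\|=\|f_n\|_H^2$.

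We call $k$ *regular in dimension $d$* if it decays exponentially and, for some $\varepsilon>0$, its Fourier transform on $\mathbb R^d$ makes $r^{d+\varepsilon}\hat k(r)$ eventually nonincreasing. We call $k$ *totally positive* if its Fourier transform on $\mathbb R$ is a multiple of

$$e^{-\beta\xi^2}\prod_j(1+\xi^2/\lambda_j^2)^{-1},\qquad\beta\ge0,\quad\lambda_j>0,\quad0<\beta+\sum_j\lambda_j^{-2}<\infty.\tag{3}$$

These are the even Pólya frequency functions [15]. All of them are radial kernels, since (3) is a Laplace transform in $\xi^2$. They range from the exponential kernel to the Gaussian.

**Theorem 1.1** *Let $k$ be a radial kernel and $P$ a separated distribution.*

*i) Suppose that $I(\mu)<\infty$, that $k$ is regular in dimension $d$, and that one class has a density bounded below on some cube of $\mathbb R^d$. Then for every sufficiently large $\gamma$ there is a $c>0$ such that, almost surely, $S_n\ge cn/\log n$ for all large $n$.*

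*ii) Suppose that $I(\mu)=\infty$, that $k$ is totally positive, and that $X_\pm\subset\mathbb R$ are finite unions of intervals. Then for every $\gamma$ there is a $C$ such that, almost surely, $S_n\le C$ for all large $n$.*

Thus the integral condition in i) cannot be weakened for $d=1$. We do not prove a converse to i) for $d\ge2$ or for kernels that are not totally positive.

## 2 The criterion in terms of the spectrum

Multiplying $k$ by a constant does not change $f_n$, so from now on $\int k=1$. Substituting $\theta=1/(4t^2)$ in (1) gives a probability measure $\nu$ with

$$\hat k(\xi)=\int e^{-\theta|\xi|^2}d\nu(\theta)=:e^{-W(|\xi|)},\qquad\|v\|_H^2=(2\pi)^{-d}\int|\hat v|^2e^{W}.$$

Exponential decay of $k$ implies $\int e^{c\theta}d\nu<\infty$ for some $c>0$. Moreover, $W'(r)/2r$ is the mean of $\theta$ under the probability measure $\nu_r$ proportional to $e^{-\theta r^2}d\nu$. Consequently,

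$$W'(r)/r\ \text{ is nonincreasing.}\tag{4}$$

**Lemma 2.1** *If $k$ is regular in dimension $d$, then $I(\mu)<\infty$ if and only if $\int_1^\infty W'(r)^2dr<\infty$.*

For a totally positive kernel on the line we have $W'(r)=2\beta r+\sum_j2r/(\lambda_j^2+r^2)$. Hence

$$N(r):=rW'(r)\ \text{ is increasing.}\tag{5}$$

Its limit is at least $2$, and $k$ decays exponentially, so $k$ is regular in dimension one. We obtain the following classification.

**Corollary 2.2** *Let $k$ be totally positive. Let $P$ be separated, with $X_\pm\subset\mathbb R$ finite unions of intervals and with a density bounded below on some interval. Then the following are equivalent:*

*i) For every $\gamma$, the sequence $S_n$ is almost surely bounded.*

*ii) For every $\gamma$, we have $S_n=o(n/\log n)$ almost surely.*

*iii) $I(\mu)=\infty$.*

*iv) $\beta>0$ or $\sum_{i,j}(\lambda_i+\lambda_j)^{-1}=\infty$.*

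**Remark 2.3** Take $\beta=0$ and $\lambda_j=j^p$, so that $W(r)\asymp r^{1/p}$. These kernels are all infinitely differentiable, and for $p>1$ their RKHSs contain bump functions [8]. Sparseness nevertheless holds exactly for $p\le2$. As another example, the kernels with $\mu[t,\infty)=\exp(1-t^q)$, $t\ge1$, are infinitely differentiable and regular in every dimension. They satisfy $I(\mu)<\infty$ exactly for $q<2/3$.

## 3 Kernels with many support vectors

In this section $k$ is regular in dimension $d$ and $\int_1^\infty W'^2<\infty$. We will show that deep inside a class, $f_n$ is so close to a constant that few support vectors cannot represent it. The first step is to remove the wide Gaussians from the mixture, one scale at a time.

**Lemma 3.1** *There are numbers $\ell_j>0$ and $M_j:=2^j\ell_j$, radial and radially nondecreasing functions $a_j$, $j\ge0$, with $a_0=e^W$, and constants $c,C,C_1>0$ such that:*

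*i) $2^{-3/4}\le\ell_{j+1}/\ell_j\le2^{-1/4}$, $\ M_j\ge2^{j/4}$, and $\sum_j\ell_jM_j<\infty$.*

*ii) $a_0\le a_j\le2a_0+2a_0(2^j)$ and $a_0(2^{j+1})\le e^{C_1M_j}$.*

*iii) $|\nabla\log a_j(\xi)|\le\min\{2\ell_j,\,C|\xi|^{-1/2}\}$.*

*iv) $a_j$ extends holomorphically, with $|a_j(\xi+\zeta)|\le2a_j(\xi)$ for $\xi\in\mathbb R^d$, $\zeta\in\mathbb C^d$, $|\zeta|\le c/\ell_j$.*

*v) $a_{j+1}-a_j=\hat G_j$, where $|G_j(x)|\le\exp(C_1M_j-c|x|/\ell_j)$.*

Let $[v,w]_j:=(2\pi)^{-d}\int a_j\hat v\,\overline{\hat w}$. The associated norm $\|\cdot\|_j$ is equivalent to $\|\cdot\|_H$ and dominates it. The next lemma says that this form tolerates exponential weights of slope proportional to $1/\ell_j$. Conjugation by such weights is the method of Combes and Thomas [6] and Agmon [1].

**Lemma 3.2** *For $j\ge0$, $r>0$ and $Y\ge1$ there is a multiplier $\psi\ge0$ of $H$ that vanishes on $[-r,r]^d$, satisfies $\psi(x)\ge Y$ for $|x|_\infty\ge r+C(Y\ell_j+\ell_j^{1/2})$, and for which*

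$$\big|[e^{-\psi}v,e^{\psi}w]_j-[v,w]_j\big|\le\tfrac12\|v\|_j\|w\|_j,\qquad\|e^{-\psi}w\|_j\le2\|w\|_j,\qquad v,w\in H.$$

At scale $j$ we will gain a factor $e^{-M_j}$ by moving a distance of order $\ell_jM_j$ into the class. These distances are summable, so all scales fit into a class of finite size. Energy arguments of this kind were used by Bernis [3] to prove compact support for elliptic problems of finite order.

**Theorem 3.3** *Let $P$ be separated, with one class having a density bounded below on a cube. For every sufficiently large $\gamma$ there is a $c>0$ such that, almost surely, $S_n\ge cn/\log n$ for all large $n$.*

## 4 Totally positive kernels

Now let $d=1$ and let $k$ be totally positive. The positive part of the dual solution behaves like a quadrature rule for Lebesgue measure whose error vanishes twice at each node. We therefore study how the nodes of such a rule depend on the zeros of its error. The first lemma collects facts in the tradition of Markov, Stieltjes and Krein, see [10].

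**Lemma 4.1** *Let $\beta>0$ and $Z=\{z_1<\dots<z_{2m}\}$. There is a unique positive measure $\tau_Z$ with $m$ atoms such that $k*\tau_Z=1$ on $Z$. Its set of atoms $G(Z)=\{x_1<\dots<x_m\}$ has the following properties.*

*i) Let $\tau\ne\tau_Z$ be a positive measure with $\sup_x\tau[x,x+1]<\infty$ and $k*\tau=1$ on $Z$. Then $\tau$ charges each of the $m+1$ components of $\mathbb R\setminus G(Z)$.*

*ii) Let $Z'$ be another set of $2m$ points and $r\ge0$ an integer. If $z'_i\le z_{i+2r}$ for all $i\le2m-2r$, then $x'_j\le x_{j+r}$ for all $j\le m-r$.*

We write $E[a,b]$ for the number of points of a set $E$ in $[a,b]$. A *model* is a pair $(\tau,\Lambda)$ of the following kind. The measure $\tau$ is positive, has bounded weights, and is carried by an infinite uniformly separated set $T$. The set $\Lambda$ is discrete and unbounded above, and $k*\tau=1$ on $\Lambda$.

**Lemma 4.2** *Let $\beta>0$, let $(\tau,\Lambda)$ be a model, $\Delta\ge0$, and $r\ge0$ an integer. If $Z[a,b]\le\Lambda[a,b+\Delta]+2r$ for all $a\le b$, then*

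$$G(Z)[a,b]\le T[a,b+\Delta]+r+1,\qquad a\le b.$$

Next we construct models of frequency $\omega$ in which a local displacement of the zeros is felt by the nodes at distance $W'(\omega)$. They are variants of Clark measures [5].

**Lemma 4.3** *For every $\Gamma>0$ there are $A,K,N_0\ge1$ with the following property. Let $k$ be any totally positive kernel, $N(\omega)\ge N_0$, and $\ell:=W'(\omega)$. Then there is a model with*

$$T[a,0]\le\frac{\omega|a|}{2\pi}-\Gamma,\qquad a\le-A\ell,\tag{6}$$

$$\Lambda[a,b]\ge\frac{\omega(b-a)}\pi-3-2K\,\mathbf 1_{[-2\ell,-\ell]}(b),\qquad a\le b.\tag{7}$$

Comparison with these models shows, roughly, that the density of atoms needs a distance of order $W'(\omega)^2d\omega$ to increase by $d\omega$. If $\int W'^2$ diverges, it cannot become infinite within a bounded class.

**Theorem 4.4** *Suppose that $\int_1^\infty W'^2=\infty$. Let $X_+$ and $X_-$ be disjoint, consist of $J$ compact intervals in total, and lie in an interval of length $L$. Then the function $f^*$ of least norm with $\pm f^*\ge1$ on $X_\pm$ has the form $k*(\sigma_+-\sigma_-)$, where each of the positive measures $\sigma_\pm$ is supported on at most*

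$$m_*:=C_J\big(L\omega_*+N(\omega_*)\big)$$

*points. Here $C_J$ depends only on $J$, and $\omega_*$ is defined by $N(\omega_0)=C_J$ and $\int_{\omega_0}^{\omega_*}W'^2=C_JL$.*

Note that divergence of the integral forces $N(r)\to\infty$, so $\omega_0$ exists.

**Corollary 4.5** *If the sets in Theorem 4.4 are the classes of $P$ after dilation by $\gamma$, then almost surely $S_n\le4m_*+2$ for all large $n$.*

For $\lambda_j=j^p$ and large $\gamma$, this bound is $C\gamma^{2/(2-p)}$ when $1/2<p<2$, and $e^{C\gamma}$ when $p=2$.

## 5 Proofs

**Proof of Theorem 1.1:** By Lemma 2.1, the two assertions are Theorem 3.3 and Corollary 4.5. ■

**Proof of Lemma 2.1:** From (4) we get $rW'\le2W$. Together with Hardy's inequality, this shows that $\int^\infty W'^2$ and $\int^\infty W^2r^{-2}$ converge together.

Let $\xi$ be a random vector with density proportional to $\hat k$. For large $r$, regularity gives
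$$c\,\hat k(r+1)\le\Pr(|\xi|\ge r)\le Cr^d\hat k(r).$$
Hence we may replace $W(r)$ by $-\log\Pr(|\xi|\ge r)$. Let $r(y)$ and $t(y)$ be the upper $e^{-y}$-quantiles of $|\xi|$ and of $\mu$. By Fubini's theorem, the two conditions of the lemma become
$$\int^\infty\frac{y\,dy}{r(y)}<\infty\qquad\text{and}\qquad\int^\infty\frac{y^{1/2}\,dy}{t(y)}<\infty.$$
By (1), $\xi$ has the law of $\sqrt2\,t\zeta$, where $t\sim\mu$ and $\zeta$ is an independent standard normal vector. The Gaussian tail bounds give $c\,t(y/2)\sqrt y\le r(y)\le C\,t(2y)\sqrt y$ for large $y$, and the assertion follows. ■

**Proof of Corollary 2.2:** Theorem 1.1 gives the equivalence of i), ii) and iii). If $\beta>0$, then $\int W'^2=\infty$. If $\beta=0$, termwise integration gives $\int_0^\infty W'^2=2\pi\sum_{i,j}(\lambda_i+\lambda_j)^{-1}$. Now apply Lemma 2.1. ■

**Proof of Lemma 3.1:** Put $m_0:=1+\sup_{[0,2]}W'$, and $m_i:=2^{i/2}\sup_{[2^i,2^{i+1}]}W'$ for $i\ge1$. By (4) we have $m_i^2\le C\int_{2^{i-1}}^{2^i}W'^2$ for $i\ge1$. Thus $(m_i)$ is square summable, and so is $w_j:=\sum_i2^{-|i-j|/4}m_i$. The numbers $\ell_j:=2^{-j/2}w_j$ satisfy i). Moreover, $W'\le\min\{\ell_0,Cr^{-1/2}\}$ everywhere, $W'\le\ell_j$ on $[2^j,\infty)$, and $W(2^{j+1})\le CM_j$.

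Let $\theta_0:=\infty$ and $\theta_j:=2^{-j}\ell_j$ for $j\ge1$, and define
$$s_j(\xi):=\int_{\theta\le\theta_j}e^{-\theta\,\xi\cdot\xi}d\nu(\theta),\qquad a_j:=1/s_j.$$
Write $r=|\xi|$. For $r\ge2^j$ the mean of $\nu_r$ is at most $\theta_j/2$, so $s_j\ge s_0/2$ by Markov's inequality. Since $s_j$ decreases in $r$, this proves ii). Conditioning on $\theta\le\theta_j$ lowers the mean, so $|\nabla\log a_j|\le\min\{2r\theta_j,W'(r)\}$. This proves iii).

Let $|\zeta|\le c/\ell_j$ with $c\le1/3$. As $1/\ell_j\le2^j$, the number $q:=|(\xi+\zeta)\cdot(\xi+\zeta)-r^2|$ is at most $3c\max\{r,2^j\}/\ell_j$. Also,
$$|s_j(\xi+\zeta)-s_j(\xi)|\le\int_{\theta\le\theta_j}e^{-\theta r^2}(e^{\theta q}-1)\,d\nu(\theta).$$
If $r\ge2^j$, then $r^2-q\ge(r-3c/\ell_j)^2$, and iii) bounds the right side by $(e^{6c}-1)s_j(\xi)$. If $r\le2^j$ and $j\ge1$, then $\theta q\le3c$. If $r\le1$ and $j=0$, we use the exponential moment of $\nu$. In each case the right side is at most $s_j(\xi)/2$ when $c$ is small, which proves iv).

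Finally, $a_{j+1}-a_j=(s_j-s_{j+1})a_ja_{j+1}$. Consider a point $\xi+i\eta$ with $|\eta|\le c/\ell_j$. There the first factor is at most $Ce^{-\theta_{j+1}r^2}$ in modulus. For $j\ge1$ this follows from $\theta_j\le\ell_j^2$, and for $j=0$ from the exponential moment. Each of the other factors is at most $Ce^{CM_j+\ell_jr}$. With $r=2^jx$, the product is therefore at most $C\exp(M_j(C+2x-x^2/4))$. Its integral over $\xi$ is at most $e^{C_1M_j}$. Shifting the contour in the inversion formula gives v). ■

For the next two proofs, fix an even smooth $\chi\ge0$ supported in $[-1,1]$, with integral one, such that $\hat\chi$ and all its derivatives are $O(e^{-|\eta|^{3/4}})$. A multiple of $\exp(-(1-x^2)^{-4})$ will do. Let $\chi_d$ be its $d$-fold tensor product.

**Proof of Lemma 3.2:** We omit the index $j$. Lemma 3.1 iii) gives
$$\frac{a(\xi+\eta)}{a(\xi)}\le\exp\big(C\min\{\ell|\eta|,|\eta|^{1/2}\}\big)\le\varpi(\eta):=\exp\big(C\ell^{1/3}|\eta|^{2/3}\big).\tag{8}$$
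For $\delta\ge\ell^{1/2}$, put
$$\psi_1:=Y\big(1-\mathbf 1_{[-r-\delta,r+\delta]}*\delta^{-1}\chi(\cdot/\delta)\big),\qquad\psi(x):=\sum_{i=1}^d\psi_1(x_i).$$
Then $\psi=\int e^{i\eta\cdot x}d\kappa(\eta)$ with $\int\varpi\,d|\kappa|<\infty$. Hence $\psi$ is a bounded multiplier on $H$ and on its dual. Away from the origin, $\kappa$ lives on the coordinate axes with density at most $Y|\hat\chi(\delta\eta)|/|\eta|$. Consequently,
$$\epsilon:=\int\ell|\eta|\,\varpi(\eta)\,d|\kappa|(\eta)\le CY\ell/\delta.$$
Taking $\delta=C'(Y\ell+\ell^{1/2})$ with $C'$ large makes $\epsilon$ as small as we wish.

The operator $e^{-\psi}a(D)e^{\psi}$ is the sum over $p\ge0$ of $1/p!$ times the $p$-fold commutator of $a(D)$ with $\psi$. This commutator equals
$$\int e^{i(\eta_1+\dots+\eta_p)\cdot x}\,(\Delta_{\eta_1}\cdots\Delta_{\eta_p}a)(D)\,d\kappa(\eta_1)\cdots d\kappa(\eta_p),$$
where $\Delta_\eta a:=a(\cdot+\eta)-a$. Cauchy's estimates, Lemma 3.1 iv) and (8) give
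$$|\Delta_{\eta_1}\cdots\Delta_{\eta_p}a(\xi)|\le p!\,\sqrt{a(\xi)\,a(\xi+\eta_1+\dots+\eta_p)}\ \prod_iC\ell|\eta_i|\varpi(\eta_i).$$
Thus the $p$-th term, as a bilinear form, has norm at most $(C\epsilon)^p$. Summing over $p\ge1$ proves the first inequality.

Let $b:=a(D)^{1/2}$. The same computation with $p=1$ shows that $b\psi b^{-1}-\psi$ has norm at most $C\epsilon$ on $L_2$. Since $\psi\ge0$, we conclude that $\|\exp(-b\psi b^{-1})\|\le e^{C\epsilon}\le2$. This is the second inequality. ■

**Proof of Theorem 3.3:** Dilate the data by $\gamma$. After a translation, and an exchange of labels if necessary, the positive class has a density bounded below on $U_0:=[-R,R]^d$, where $R=c\gamma$.

By Lemma 3.1, $a_0(D)\chi_d$ is a Schwartz function with integral one, and $\|\mathbf 1_E*\chi_d\|_H^2\le C|E|$ for bounded measurable $E$. Let $E_\pm:=\gamma X_\pm+[-1,1]^d$. For large $\gamma$ the function $(\mathbf 1_{E_+}-\mathbf 1_{E_-})*\chi_d$ satisfies all constraints, so $\|\sigma_n\|\le C\gamma^d$. Put
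$$f_0:=\mathbf 1_{2U_0}*\chi_d,\qquad g:=a_0(D)f_0,\qquad u:=f_n-f_0=k*(\sigma_n-g).$$
For large $\gamma$ we have $f_0=1$ and $\frac12\le g\le\frac32$ on $U_0$, while $|g|\le C$ everywhere. The quantities $\|\sigma_n\|$, $\|u\|_1$ and $\|u\|_\infty$ are at most $B:=C\gamma^d$. In $U_0$, the function $u$ is nonnegative at the samples and zero at the support vectors. With $e_j:=\sum_{i<j}G_i*u$ we have
$$[v,u]_j=\int v\,d\sigma_n-\int v\,(g-e_j),\qquad v\in H.\tag{9}$$

We first prove a sampling inequality. By the Borel–Cantelli lemma, almost surely for large $n$, the cube $U_0$ is tiled by cubes $Q$ of side $h\asymp(\log n/n)^{1/d}$ that each contain a sample. Let $\Omega:=c_0/h$ with $c_0$ small. We claim that if $v\in H\cap L_1$ is nonnegative at the samples in $U_0$, then
$$\int_{U_0}v_-\le\tfrac1{18}\|v\|_1+C\big(R^d\hat k(\Omega)\big)^{1/2}\|v\|_H.\tag{10}$$
Indeed, the left side is at most $h^d\sum_Q\operatorname{osc}_Qv$. Use a smooth Fourier cutoff to write $v=v_1+v_2$, with spectra in $|\xi|\le2\Omega$ and $|\xi|\ge\Omega$. Differentiating the convolution that defines $v_1$ gives $h^d\sum_Q\operatorname{osc}_Qv_1\le Cc_0\|v\|_1$. The Sobolev embedding at scale $h$ and the regularity of $k$ give
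$$h^d\sum_Q\sup_Q|v_2|^2\le C\int(1+h|\xi|)^{d+\varepsilon}|\hat v_2|^2\le C\hat k(\Omega)\|v\|_H^2.$$
Now (10) follows from the Cauchy–Schwarz inequality.

Next we construct concentric cubes $U_0\supset U_1\supset\cdots$ such that
$$|e_j|\le\tfrac14(1-2^{-j})\quad\text{on }U_j.\tag{11}$$
Suppose that (11) holds for $j$. Let $Y:=C_2(M_j+\log B)$. Choose $\psi$ from Lemma 3.2 so that $\psi\ge Y$ outside $U_j$ and $\psi=0$ on a cube $U_j'$ whose side is smaller by $C(Y\ell_j+\ell_j^{1/2})$. Put $w:=e^{-\psi}u$ and $v:=e^{-2\psi}u$. Then $[v,u]_j\ge\frac12\|w\|_j^2$.

The support vectors in $U_0$ contribute nothing to (9). On $U_j$ we have $\frac14\le g-e_j\le2$. Outside $U_j$ we have $|v|\le e^{-2Y}|u|$ and $|g-e_j|\le CBe^{C_1M_j}$. Therefore
$$\tfrac12\|w\|_j^2+\tfrac14\|v\|_1\le\tfrac94\int_{U_0}v_-+CB^2e^{C_1M_j-2Y}.$$
Insert (10) and use $\|v\|_H\le2\|w\|_j$. If $C_2$ is large enough, we obtain
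$$\|w\|_j^2+\int_{U_j'}|u|\le\epsilon_n+t_j,\qquad\epsilon_n:=CR^d\hat k(\Omega),\quad t_j:=2^{-j-5}e^{-C_1M_j},\tag{12}$$
and also $Be^{-Y}\le t_j$.

If $\epsilon_n\le t_j$, let $U_{j+1}$ be the concentric cube at distance $\ell_jY/c$ from the complement of $U'_j$, with $c$ from Lemma 3.1. On this cube, Lemma 3.1 v) gives
$$|G_j*u|\le e^{C_1M_j}(2t_j+Be^{-Y})\le2^{-j-3}.$$
So (11) holds for $j+1$. The total loss in side length is at most
$$C\sum_j\big(\ell_jM_j+\ell_j\log B+\ell_j^{1/2}\big)\le C\log B.$$
We fix $\gamma$ so large that all the cubes contain $[-3,3]^d$.

The construction stops at the first $j$ with $t_j<\epsilon_n$. For this $j$, (12) gives $\|w\|_j^2\le2\epsilon_n$. Moreover, $j\to\infty$ as $n\to\infty$. Thus $\epsilon_n\le t_{j-1}$ and Lemma 3.1 ii) give $\epsilon_na_0(2^j)\to0$.

It remains to count the support vectors. Let $p$ be the least positive integer with $(2p+1)^d\ge2S_n$. Consider the $1$-periodic trigonometric polynomials of degree at most $p$ in each variable that vanish at all support vectors. Let $(\varphi_i)$ be an orthonormal basis of this space in $L_2([0,1]^d)$, and put
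$$\Pi:=(2p+1)^{-d}\sum_i|\varphi_i|^2,\qquad v:=\Pi\cdot(\mathbf 1_{[-2,2]^d}*\chi_d).$$
Then $0\le\Pi\le1$ and $\int v\ge\frac12$. The Fourier coefficients of $\Pi$ have square sum at most one. Hence (8), the decay of $\hat\chi$ and the Cauchy–Schwarz inequality give $\|v\|_j^2\le Ca_j(Cp)$.

Since $v=e^{-\psi}v$ and $u=e^\psi w$, we get from (9) and Lemma 3.2 that
$$\tfrac18\le-[v,u]_j\le\tfrac32\|v\|_j\|w\|_j\le C\big(\epsilon_na_0(Cp)+\epsilon_na_0(2^j)\big)^{1/2}.$$
For large $n$ this yields $\hat k(Cp)\le CR^d\hat k(\Omega)$. In particular $p\to\infty$. As $r^d\hat k(r)$ is eventually nonincreasing, we conclude that $p\ge c\Omega/R$. Thus $S_n\ge c'n/\log n$. ■

**Proof of Lemma 4.1:** By Theorem 6.1, the functions $k(\cdot-z)$, $z\in Z$, form a Chebyshev system. Theorem 6.2 gives a positive rule with $m$ nodes that integrates them exactly over $[-s,s]$. We show that the nodes stay bounded as $s\to\infty$.

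Choose a linear combination, with coefficient vector of norm one, that vanishes at the largest node and vanishes twice at the others. By Theorem 6.1 it has no further zeros, so it has one sign to the left of the largest node. Its integral over $[-s,s]$ is zero. If the largest node tended to $+\infty$, a limit of these combinations would be nonzero, of one sign, and of integral zero. This is impossible. The smallest node is treated in the same way. The weights are then bounded because $k>0$.

A limit $\tau_Z$ has at most $m$ atoms, and $v:=k*(\tau_Z-dx)$ vanishes on $Z$. By Theorem 6.1 there are exactly $m$ atoms, and the zeros of $v$ are the points of $Z$, all simple. The difference of two such measures has at most $2m-1$ sign changes, which gives uniqueness. In i), the measure $\tau-\tau_Z$ must have $2m$ sign changes, and this is only possible if $\tau$ charges every component.

For ii), first move a single point $z\in Z$ to the right, to $\tilde z$, without reaching the next point. Let $\tilde\tau$ and $\tilde v$ belong to the new set, and let $\pi_0$ be the monic polynomial whose roots are the $2m-1$ common points. Since $v-\tilde v$ vanishes at these points, the atoms of $\tau_Z$ and $\tilde\tau$ alternate, and $v-\tilde v$ changes sign exactly there.

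Both $v$ and $\tilde v$ are negative near $\pm\infty$. Hence on $(z,\tilde z)$, the function $v$ has the sign of $-\pi_0$ and $\tilde v$ has the sign of $\pi_0$. So $v-\tilde v$ has the sign of $-\pi_0$ everywhere, and it is positive near $-\infty$. By Theorem 6.1 the first atom belongs to $\tau_Z$. Thus all nodes move to the right. Moving the points one at a time, the largest first, proves ii) for $r=0$.

For $r\ge1$, add $2r$ points far to the left of $Z'$ and $2r$ points far to the right of $Z$. By the case $r=0$, the nodes of the enlarged sets satisfy $\bar x'_j\le\bar x_j$. Together with i), this gives
$$x'_j<\bar x'_{j+r}\le\bar x_{j+r}<x_{j+r}.\qquad■$$

**Proof of Lemma 4.2:** Let $z'_i$ be the least point of $\Lambda$ with $z_i'\ge z_i$ and, for $i>1$, with $z'_i>z'_{i-1}$. We claim that $z'_i\le z_{i+2r}+\Delta$ for $i\le2m-2r$.

Let $l\le i$ be the largest index such that $l=1$ or $z'_{l-1}<z_l$. Then $\Lambda\cap[z_l,z'_i]=\{z'_l,\dots,z'_i\}$. If the claim failed, we would have $\Lambda[z_l,z_{i+2r}+\Delta]\le i-l$. But $Z[z_l,z_{i+2r}]=i-l+2r+1$, which contradicts the hypothesis.

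Since $G$ commutes with translations, Lemma 4.1 ii) gives $x_j\le x'_j\le x_{j+r}+\Delta$. Hence $G(Z')[a,b+\Delta]\ge G(Z)[a,b]-r$. By Lemma 4.1 i), a point of $T$ lies between any two points of $G(Z')$. ■

**Proof of Lemma 4.3:** Choose a smooth $p_0\le0$ supported in $[-2,-1]$ with
$$\int p_0(x)\,\tfrac12\operatorname{sech}(\pi x/2)\,dx=-2\pi(\Gamma+1)-2,$$
and let $K:=\|p_0\|_\infty$. Truncating $\hat p_0$ gives a real band-limited $p$ with $|p-p_0|\le\frac12$. Put $g:=p*\frac12\operatorname{sech}(\pi\,\cdot/2)$, so that $\hat g=\hat p/\cosh$. Then $g$ is entire, bounded on horizontal strips, and
$$\operatorname{Re}g(x+i)=p(x),\qquad g(0)\le-2\pi(\Gamma+1)-\tfrac32.$$
Choose $A\ge1$ such that $|g|\le\frac12$ on $(-\infty,-A]$.

Split $g=g_++g_-$ into its positive and negative frequencies. Let $E$ be a Taylor polynomial of the exponential function, and put
$$\Theta:=E(ig_-)/E(-ig_+).$$
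Then $|\Theta|=1$ on $\mathbb R$. Fix the degree of $E$ so large that $|\Theta e^{-ig}-1|\le\frac14$ for $|\operatorname{Im}z|\le1$, and that $E(-ig_+)$ is invertible in the algebra of Fourier transforms of finite measures on $[0,\infty)$. The latter is possible because $e^{-ig_+}$ is invertible there. It follows that
$$\Theta(x)=\int_{[-B,\infty)}e^{i\eta x}d\kappa(\eta)$$
for some $B$ and some finite measure $\kappa$.

On $\mathbb R$ we have $\Theta=e^{i\tilde g}$, where $|\tilde g-g|\le\frac12$ and $\tilde g'$ is bounded. Also, $\Theta-1$ lies in the Sobolev space $H^1(\mathbb R)$, and $\|\Theta^l-1\|_{H^1}\le l\|\Theta-1\|_{H^1}$. Therefore $\|\kappa^{*l}\|\le Cl$. Nothing so far depends on $k$ or $\omega$.

Write $N:=N(\omega)=\omega\ell$ and $\phi(x):=\omega x+\tilde g(x/\ell)$. Then $\phi'=\omega(1+O(1/N))$. For large $N$, define
$$T:=\phi^{-1}(2\pi\mathbb Z),\qquad\tau:=\sum_{x\in T}\frac{2\pi}{\phi'(x)}\,\delta_x.$$
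Since $\tilde g(0)-\tilde g(x)\le-2\pi(\Gamma+1)$ for $x\le-A$, we have (6).

The Poisson kernels $\sum_{l\in\mathbb Z}\rho^{|l|}e^{il\phi}$ converge to $\tau$ as $\rho\uparrow1$, with uniformly bounded mass on unit intervals. Hence
$$k*\tau-1=2\operatorname{Re}\sum_{l\ge1}k*e^{il\phi},$$
where the following estimate shows that the series converges absolutely. For $N\ge4B$ the spectrum of $e^{il\phi}$ lies in $[3l\omega/4,\infty)$. By (5), $\hat k(s\omega)\le s^{-N}\hat k(\omega)$ for $s\ge1$. So the terms with $l\ge2$ contribute at most
$$C\hat k(\omega)\sum_{l\ge2}l\,(3l/4)^{-N}=o(\hat k(\omega)),\qquad N\to\infty.$$

By (4) and (5), the ratio $W'(r)/W'(\omega)$ lies between $r/\omega$ and $\omega/r$. Therefore $\hat k(\omega+\eta/\ell)/\hat k(\omega)\to e^{-\eta}$ as $N\to\infty$, locally uniformly in $\eta$. By monotonicity the convergence is uniform on $[-B,\infty)$. We conclude that
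$$k*\tau(x)-1=2\hat k(\omega)\Big(\operatorname{Re}\big(e^{i\omega x}\Theta(x/\ell+i)\big)+o(1)\Big),$$
uniformly in $x$ and in the kernel.

The modulus of $e^{ig(x+i)}$ is bounded below, and its argument is $p(x)$. So for $N\ge N_0$, the function $k*\tau-1$ has sign $(-1)^j$ where the increasing function $\omega x+p(x/\ell)$ equals $j\pi$. Let $\Lambda$ contain one zero between each two consecutive such points. Then
$$\Lambda[a,b]\ge\frac{\omega(b-a)+p(b/\ell)-p(a/\ell)}\pi-2,$$
which implies (7). ■

**Proof of Theorem 4.4:** Radial kernels are universal [16, Cor. 4.9], so the constraints are strictly feasible. By convex duality, $f^*$ is the unique feasible function of the form $k*\sigma$, where $\sigma=\sigma_+-\sigma_-$ and the finite measures $\sigma_\pm\ge0$ are supported on $X_\pm\cap\{f^*=\pm1\}$. Moreover, $\|\sigma\|=\|f^*\|_H^2$. By symmetry it suffices to count the atoms of $\sigma_+$. Take $A,K,N_0$ from Lemma 4.3 with $\Gamma:=3J+7$, and let
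$$C_J:=\max\{N_0,\ 32\pi K,\ 2A+2J\}.$$

Assume first that $\beta>0$. Then $f^*$ is analytic and nonconstant, so $\sigma$ has finite support. Let $F$ be the set of atoms of $\sigma_+$ in the interior of $X_+$, and let $m:=|F|$, which we may assume positive. There are at most $2J$ other atoms. Each point of $F$ is a strict local minimum of $f^*$. For small $\eta>0$ it is therefore flanked by two points at which $f^*=1+\eta$, with the flanking intervals disjoint. These points form a set $Z$ of size $2m$ with
$$Z[a,b]\le2F[a,b]+2.\tag{13}$$

We claim that
$$F[a,b]\le G(Z)[a,b]+3J+1.\tag{14}$$
Let $\varrho:=\sigma/(1+\eta)-\tau_Z$. If $\varrho=0$, the claim is clear. Otherwise, since $k*\varrho$ vanishes on $Z$, the measure $\varrho$ has at least $2m$ sign changes. So its ordered atoms contain at least $m$ maximal positive runs. At most $m+2J-F[a,b]$ of these have no atom in $[a,b]$. The others are separated by negative runs inside $[a,b]$. There are at most $G(Z)[a,b]+J$ such runs, because the atoms in one interval of $X_-$ belong to a single run. This proves (14).

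For an interval $I$ and $\omega>0$, define the excess
$$e_\omega(I):=|F\cap I|-\frac{\omega|I|}{2\pi}.$$
Let $R(\omega)$ be its maximum over compact intervals. Suppose that
$$N(\omega)\ge C_J,\qquad R:=R(\omega)\ge2AN(\omega).\tag{15}$$
Let $[a,b]$ be a maximizer and $\ell:=W'(\omega)$. We claim that there are $a'\le b'$ with
$$b'\in[b-2\ell,b-\ell],\qquad e_\omega([a',b'])>R-K.\tag{16}$$

Assume not. Put $\Delta:=A\ell$ and translate the model of Lemma 4.3 by $b+\Delta$. Then (7) and (13) give, for all $a'\le b'$,
$$Z[a',b']-\Lambda[a',b'+\Delta]\le2e_\omega([a',b'])+2K\mathbf 1_{[b-2\ell,b-\ell]}(b')-\frac{\omega\Delta}\pi+5\le2R-\frac{\omega\Delta}\pi+5.$$
So Lemma 4.2 applies with $r:=\lceil R-\omega\Delta/2\pi\rceil+3$, which is nonnegative by (15). Together with (6) it yields
$$G(Z)[a,b]\le\frac{\omega(b+\Delta-a)}{2\pi}-\Gamma+r+1\le F[a,b]-\Gamma+5.$$
This contradicts (14), and (16) is proved.

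If $b'<a$, then $e_\omega([a',b])>2R-K-N(\omega)/\pi\ge R$, which is impossible. Thus $a\le b'$. By additivity,
$$e_\omega((b',b])=e_\omega([a',b])-e_\omega([a',b'])<K,$$
and hence $e_\omega([a,b'])>R-K$.

Put $\delta:=4\pi K/\ell\le\omega$, and let $I'$ be a maximizer for $\omega+\delta$. Then
$$R-\frac{\delta|I'|}{2\pi}\ge e_{\omega+\delta}(I')\ge e_{\omega+\delta}([a,b'])\ge R-K-\frac{\delta(b-a-\ell)}{2\pi}.$$
So $|I'|\le b-a-\ell/2$. By (4) we have $W'\le2\ell$ on $[\omega,\omega+\delta]$, and therefore
$$\int_\omega^{\omega+\delta}W'^2\le16\pi K\ell\le32\pi K\,(b-a-|I'|).\tag{17}$$

Start at $\omega_0$ and repeat the step $\omega\mapsto\omega+\delta$ as long as (15) holds. All maximizers have length at most $L$, so summing (17) shows that the iterates never exceed $\omega_*$. The steps are bounded below on $[\omega_0,\omega_*]$. Hence we reach some $\omega\le\omega_*$ with $R(\omega)<2AN(\omega)$. As $m\le R(\omega)+\omega L/2\pi$, the number of atoms of $\sigma_+$ is at most
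$$2J+L\omega_*+2AN(\omega_*)\le m_*.$$

Now let $\beta=0$. Apply this argument to the kernels $k_\epsilon$ with transforms $e^{-\epsilon\xi^2}\hat k$, where $0<\epsilon\le1$. Since $W'$ is replaced by the larger function $W'+2\epsilon r$, we may keep $\omega_0$ and $\omega_*$. The resulting bounds converge to the one above as $\epsilon\to0$.

A function that is feasible for $k_1$ has no larger norm for $k_\epsilon$. Hence the measures $\sigma_\pm^\epsilon$ have bounded mass. Along a subsequence they converge weakly to measures $\sigma_\pm$ supported on at most $m_*$ points each, and $k_\epsilon*\sigma^\epsilon\to k*\sigma$ uniformly. Feasibility and the support conditions pass to the limit, so $k*\sigma=f^*$. ■

**Proof of Corollary 4.5:** Almost surely the samples are dense in $X_\pm$. The closed convex feasible sets then decrease to the feasible set of Theorem 4.4, so $f_n\to f^*$ in $H$. Since $N(r)\to\infty$, the transform $\hat k$ decays faster than any power. Thus all derivatives converge uniformly.

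Let $\sigma_+$ have $m$ atoms. Suppose that for infinitely many $n$ we have $f_n=1$ at $2m+2$ points of $X_+$. Choose $c>0$ so small that $x\mapsto\sin cx$ is a diffeomorphism near the convex hull of $X_+$. Let $\Pi_n$ be the polynomial in $\sin cx$, of degree at most $2m+1$, that interpolates $f_n-f^*$ at these points. By Newton's interpolation formula, its coefficients tend to zero.

After an arbitrarily small change of the coefficients, $f^*-1+\Pi_n$ takes alternating signs at these points. It then has at least $2m+1$ sign changes. On the other hand, $\Pi_n=k*q_n$ for trigonometric polynomials $q_n$ that tend to zero uniformly. For large $n$ the measure $\sigma-(1-q_n)\,dx$ has at most $2m$ sign changes. This contradicts Theorem 6.1.

Hence eventually there are at most $2m+1$ positive support vectors. The negative class is treated in the same way. ■

## 6 Appendix

We record the two classical results used above. A signed measure has *at most $p$ sign changes* if $\mathbb R$ splits into $p+1$ consecutive intervals, possibly single points, on each of which it has one sign.

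The first theorem combines Schoenberg's variation diminishing property with the extended total positivity of the Gaussian kernel; see [15] and [9, Chs. 5 and 7].

**Theorem 6.1** *Let $k$ be given by (3). Let $\varrho\ne0$ be a signed measure with $\sup_x|\varrho|[x,x+1]<\infty$ and at most $p$ sign changes. Then $k*\varrho$ has at most $p$ sign changes. If it has exactly $p$, its signs occur in the same order as those of $\varrho$. If $\beta>0$, then $k*\varrho$ has at most $p$ real zeros, counted with multiplicity.*

The second is the existence of lower principal representations, due to Markov and Krein; see [10, Ch. II].

**Theorem 6.2** *Let $u_1,\dots,u_{2m}$ be continuous on $[-s,s]$, and suppose that every nontrivial linear combination has at most $2m-1$ zeros. Then there are $m$ interior nodes $x_j$ and weights $w_j>0$ such that $\int_{-s}^su_i=\sum_jw_ju_i(x_j)$ for all $i$.*
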